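# LOCAL EXTRAPOLATION FOR DISTRIBUTED RANDOM RESHUFFLING ON STRONGLY CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study distributed random reshuffling (D-RR) on a connected undirected network of $n$ agents, each holding $m$ smooth, strongly convex losses. The known bounds on its mean squared error after $T$ epochs have order $1/T^2$, with network-dependent leading terms. We keep the recursion and its decreasing step-sizes, and let each agent return a signed average of its own iterates. If the Hessians are Lipschitz near the minimizer and the self-weights are at least $1/2$, the error becomes $\mathcal O(1/(mnT^3))+\mathcal O(1/T^4)$, and the network enters only the second term. This remains true with one communication round per epoch. For piecewise quadratic losses, which need not have a Hessian at the minimizer, the same bound holds up to logarithmic factors in $n$ and the spectral gap. For these step-sizes we also prove two worst-case lower bounds. No fixed affine combination of the iterates beats $1/(mnT^3)$, and under smoothness and strong convexity alone no function of the trajectory beats $1/T^2$.

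***Index Terms***— distributed optimization, random reshuffling, extrapolation, network independence

## 1. INTRODUCTION

We consider $n$ agents that communicate over a graph in order to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1m\sum_{j=1}^m f_{i,j}(x).\tag{1}$$

Only agent $i$ can evaluate the smooth, strongly convex losses $f_{i,j}$. Under *random reshuffling* (RR), an agent visits its losses in a fresh random order in every epoch.

For a single agent, the squared error of RR after $T$ epochs is $\tilde{\mathcal O}(1/(mT^2))$ [1]. For constant step-sizes, piecewise quadratic examples show that this is tight [2]. For small constant step-sizes, it stays tight under averaging with nonnegative weights [3]. If the average loss has a Lipschitz Hessian, Li [4] obtains $\tilde{\mathcal O}(1/(mT)^2+1/(mT^3))$, matching the last-iterate lower bound of [5]. With $n$ agents and a server, minibatch RR has error $\tilde{\mathcal O}(1/(mnT^2))$ [6].

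Over networks, Huang et al. introduced D-RR [7], followed by the gradient tracking and exact diffusion variants GT-RR and ED-RR [8]. Sharma, Li and Joshi [9, Theorem 1] showed that the error of D-RR decreases with $n$. All these bounds have order $1/T^2$, and the spectral gap $1-\lambda$ appears in their leading terms (Table 1). Variance reduction gives linear convergence [10], but it changes the gradient estimator, and we do not compete with it here. We address two questions raised in [9].

1. Can a decentralized RR method have a leading error term that does not depend on the network?
2. How much communication can be saved by taking several gradient steps between rounds?

**Table 1.** Leading error terms for strongly convex problems. The last two rows assume self-weights at least $1/2$. In the last row, the logarithms are in $n$ and $1/(1-\lambda)$.

| Work | Additional regularity | Error |
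|---|---|---|
| RR, $n=1$ [4] | Lipschitz Hessian of $f$ | $\tilde{\mathcal O}\big(\frac1{m^2T^2}+\frac1{mT^3}\big)$ |
| D-RR [7] | none | $\mathcal O\big(\frac1{(1-\lambda)^3mT^2}\big)$ |
| GT-RR, ED-RR [8] | none | $\mathcal O\big(\frac1{(1-\lambda)mT^2}\big)$ |
| D-RR [9] | none | $\mathcal O\big(\frac1{(1-\lambda)mnT^2}+\frac1{(1-\lambda)^3m^2T^2}\big)$ |
| This work | Lipschitz Hessians near the minimizer | $\mathcal O\big(\frac1{mnT^3}\big)$ |
| This work | piecewise quadratic losses | $\tilde{\mathcal O}\big(\frac1{mnT^3}\big)$ |

### Contributions

We bound the error of a signed average of the D-RR iterates under the assumptions of [9, Theorem 1]. The bound is never of larger order than theirs, and it adapts to the regularity of the losses at the minimizer. Under the conditions in Table 1, it gains a factor $T$, has linear speedup in $n$, and removes the network from the leading term (up to logarithms for piecewise quadratics). One communication round per epoch suffices for this. We also determine the exact asymptotic error of the last iterate when the gradients are directionally differentiable at the minimizer, and we prove lower bounds for the step-sizes used.

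Cancelling a bias proportional to the step-size is the idea of Richardson–Romberg extrapolation. It has been applied to SGD [11], federated averaging [12], and decentralized SGD [13]. For centralized RR, such a bias was identified and removed using Hessians in [14]. The two-run extrapolation in [15] gives bias $\mathcal O(\alpha^3)$ and mean squared error $\mathcal O(\alpha^2)$ at constant step-size $\alpha$. Our contribution is to control the fluctuations that remain after the cancellation, sharply in $m,n,T$ and uniformly over networks, and to treat losses without a Hessian at the minimizer.

## 2. ALGORITHM AND THEORETICAL RESULTS

Let $m\ge2$. The agents communicate every $C$ steps, where $C$ divides $m$, so an epoch contains $r=m/C$ rounds. As in [9], the step-sizes are

$$\alpha_t=\frac{\theta}{m\mu s_t},\qquad s_t=t+K,\qquad\theta>12.\tag{2}$$

We allow any $K\ge\theta L/\mu$, with $L$ and $\mu$ as in the assumptions below.

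> **Algorithm 1. D-RR with local extrapolation**
>
> In epoch $t=0,\dots,T-1$, agent $i$ independently draws a uniform permutation $(\pi^i_{t,0},\dots,\pi^i_{t,m-1})$ of $[m]$ and sets $x^0_{i,t}=x_{i,t}$. For $j=0,\dots,m-1$:
>
> 1. Compute $x_{i,t}^{j+1/2}=x_{i,t}^j-\alpha_t\nabla f_{i,\pi^i_{t,j}}(x_{i,t}^j)$.
> 2. If $C$ divides $j+1$, set $x_{i,t}^{j+1}=\sum_{i'}w_{ii'}x_{i',t}^{j+1/2}$. Otherwise set $x_{i,t}^{j+1}=x_{i,t}^{j+1/2}$.
>
> Then set $x_{i,t+1}=x_{i,t}^m$ and $\hat x_{i,t}=\frac1r\sum_{q=0}^{r-1}x_{i,t}^{qC}$.
>
> **Output**, with $\ell=\lfloor T/3\rfloor$:
> $$z_i=\frac1{\ell^2}\Big(\sum_{t=T-\ell}^{T-1}s_t\hat x_{i,t}-\sum_{t=T-2\ell}^{T-\ell-1}s_t\hat x_{i,t}\Big).\tag{3}$$

For $C=1$ the iterates are exactly those of D-RR. The output costs one accumulator per agent and no additional gradients or messages.

### 2.1. Assumptions

**Assumption 1 (Network).** The matrix $W=[w_{ii'}]$ is nonnegative, symmetric and stochastic, and $\lambda=\|W-\mathbf 1\mathbf 1^\top/n\|<1$.

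We write $\lambda_n$ for its smallest eigenvalue and call $W$ *lazy* if all $w_{ii}\ge1/2$. The matrix $(I+W)/2$ is always lazy.

**Assumption 2 (Smoothness).** Every $\nabla f_{i,j}$ is $L$-Lipschitz.

**Assumption 3 (Strong convexity).** Every $f_{i,j}$ is $\mu$-strongly convex.

Let $x^*$ minimize $f$. We measure regularity at $x^*$ as follows.

**Definition 1.** An *$(\varepsilon,\rho)$-model* is a family of maps $D_{i,j}:\mathbb R^d\to\mathbb R^d$. Each is the gradient of an $L$-smooth, $\mu$-strongly convex function, satisfies $D_{i,j}(cx)=cD_{i,j}(x)$ for $c\ge0$, and obeys

$$\|\nabla f_{i,j}(x^*+x)-\nabla f_{i,j}(x^*)-D_{i,j}(x)\|\le\varepsilon\|x\|+\rho\|x\|^2\quad\text{for all }x.\tag{4}$$

The model is *linear* if all $D_{i,j}$ are linear.

A model always exists, since $D_{i,j}(x)=\mu x$ is a linear $(L,0)$-model. If (4) holds for $\|x\|\le h$, it holds everywhere after adding $2L/h$ to $\rho$. We can therefore take $\varepsilon=0$ in two cases.

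- The Hessians are Lipschitz near $x^*$, as in the regularized logistic regression of [9]. Then $D_{i,j}=\nabla^2f_{i,j}(x^*)$ is linear.
- The losses are piecewise quadratic with finitely many polyhedral pieces, as for regularized Huber and squared hinge losses. Then $D_{i,j}$ is the directional derivative of $\nabla f_{i,j}$ at $x^*$.

### 2.2. Convergence Results

The notation $\lesssim$ hides constants that depend only on $L,\mu,\theta$. Put $b_i=\nabla f_i(x^*)$ and

$$\sigma_i^2=\frac1m\sum_j\|\nabla f_{i,j}(x^*)-b_i\|^2,\qquad\sigma^2=\frac1n\sum_i\sigma_i^2,\qquad\zeta^2=\frac1n\sum_i\|b_i\|^2.$$

Let $G=\max_{i,j}\|\nabla f_{i,j}(x^*)\|$ and $R=\max_i\|x_{i,0}-x^*\|$. Define

$$S=T+K,\qquad\tau=\frac C{1-\lambda},\qquad\Gamma=K+\frac\tau m,$$

$$\mathcal E=\frac{\sigma^2}{mnS^2}+\frac{\tau\sigma^2+\tau^2\zeta^2}{m^2S^2}+R^2\Big(\frac KS\Big)^{\theta/2}.$$

Let $\mathcal E_G$ be $\mathcal E$ with $\sigma$ and $\zeta$ replaced by $G$. For a linear model set $\Lambda=1$. Otherwise set

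$$\Lambda=1+\max_i\sum_{q\ge r}\big|(W^q-W^{q+1})\mathbf 1_i\big|_1,\tag{5}$$

where $\mathbf 1_i$ is the $i$th basis vector and $|\cdot|_1$ is the $\ell^1$ norm. Finally, let

$$\nu^2=\Big(\Lambda^2+\frac{C}{m^2(1+\lambda_n)}\Big)\sigma^2+\frac{(C-1)^2}{m^2}\zeta^2,$$

$$\mathcal R=\frac{\nu^2}{mnS^3}+\Big(\varepsilon+\frac\Gamma S\Big)^2\mathcal E+\rho^2\mathcal E_G^2.$$

**Theorem 1 (Extrapolated output).** *Suppose Assumptions 1–3 hold, the step-sizes are (2), and $T\ge K$. For every $(\varepsilon,\rho)$-model,*

$$\frac1n\sum_i\mathbb E\|z_i-x^*\|^2\lesssim\min\{\mathcal E,\mathcal R\}.\tag{6}$$

*Moreover, $\frac1n\sum_i\mathbb E\|z_i-\bar z\|^2\lesssim\Gamma^2\mathcal E/S^2$, where $\bar z=\frac1n\sum_iz_i$.*

**Remark 1.** For $C=1$, the bound $\mathcal E$ already implies the rate of [9, Theorem 1]. If $W$ is lazy and the Hessians are Lipschitz near $x^*$, then (6) gives

$$\frac1n\sum_i\mathbb E\|z_i-x^*\|^2\lesssim\frac{\sigma^2+(C-1)^2\zeta^2/m^2}{mnT^3}+\mathcal O(T^{-4}).$$

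The first term does not involve $W$, and it is at most $(\sigma^2+\zeta^2)/(mnT^3)$ even for $C=m$. This answers both questions for such losses. If $K,\sigma,G,R,\rho$ have order one, the whole bound is $\mathcal O(1/(mnT^3))$ once $T\gtrsim n\tau^2/m+n\tau^4/m^3+(mn)^{1/4}$. The $\mathcal O(T^{-4})$ consensus bound needs only Assumptions 1–3.

For nonlinear models, the network also enters through $\Lambda$. On lazy networks this dependence is at most logarithmic.

**Lemma 2.1.** *Let $W$ be lazy and $q_*=\lceil\log(en)/(1-\lambda)\rceil$. Then*

$$\Lambda\le2+3\log(en)\max\{0,\log(q_*/r)\}.$$

In particular, $\Lambda\le2$ if an epoch contains at least $q_*$ rounds. We next describe the last iterate.

**Theorem 2 (Last iterate).** *Under the conditions of Theorem 1, let $\mathrm{Err}_T=\frac1n\sum_i\mathbb E\|x_{i,T}-x^*\|^2$. Then $\mathrm{Err}_T\lesssim\mathcal E$, and*

$$\big|\sqrt{\mathrm{Err}_T}-\alpha_TQ\big|\lesssim\sqrt{\mathcal R},$$

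*where $Q$, given in (18), does not depend on $T$. It satisfies $Q^2\ge\frac{C^2}n\sum_i\|\sum_{q\ge1}(W^qb)_i\|^2$. For a linear model, $Q^2\lesssim\tau\sigma^2+\tau^2\zeta^2$.*

**Remark 2.** With Lipschitz Hessians, the term $1/(mnT^2)$ thus disappears even from the last-iterate bound. However, $Wb=\lambda b$ gives $Q\ge\lambda\tau\zeta$. So the last iterate is in general not network independent.

**Corollary 1.** *Under the conditions of Theorem 1, suppose every $\nabla f_{i,j}$ has one-sided directional derivatives at $x^*$ in all directions. Then, as $T\to\infty$,*

$$T^2\,\mathrm{Err}_T\to\Big(\frac{\theta Q}{m\mu}\Big)^2,\qquad\frac{T^2}n\sum_i\mathbb E\|z_i-x^*\|^2\to0,$$

*where $Q$ is computed from the model formed by these derivatives. For arbitrary losses satisfying Assumptions 2–3, the hypothesis holds for the tilted losses $f_{i,j}(x)-\langle c,x\rangle$ for Lebesgue-almost every $c\in\mathbb R^d$.*

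**Theorem 3 (Lower bounds).** *Suppose Assumption 1 holds, $L\ge3\mu$, and the step-sizes are (2).*

*(a) For every $\sigma,R>0$ there is a quadratic problem in $\mathbb R^2$, satisfying Assumptions 2–3 with $\zeta=0$, with the following property. For every $T\ge1$, any combination $z$ of the iterates $x^j_{i,t}$ ($i\in[n]$, $t<T$, $j=0,\dots,m$) with deterministic real weights summing to one satisfies*

$$\mathbb E\|z-x^*\|^2\gtrsim\min\Big\{\frac{R^2}{S^2},\frac{\sigma^2}{mnS^3}\Big\}.$$

*(b) Let $C=1$, $0<\varepsilon\le\mu$ and $2\mu\alpha_T\le1-\lambda$. Let $b\in\mathbb R^n$ satisfy $Wb=\lambda b$. There are two scalar problems satisfying Assumptions 2–3, with linear $(\varepsilon,0)$-models and $G,R\lesssim\max_i|b_i|$, such that any estimate computed from the iterates and gradients of the first $T$ epochs has, on one of them, mean squared error*

$$\gtrsim\frac{\varepsilon^2\lambda^2(|b|_1/n)^2}{(1-\lambda)^2m^2S^2}.$$

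**Remark 3.** Part (a) shows that the term $\sigma^2/(mnT^3)$ in Remark 1 is sharp. Part (b) shows that a term of order $\varepsilon^2/T^2$ cannot be removed from $\mathcal R$. Neither part covers other step-size schedules.

## 3. PROOFS

We show that the errors follow the step-size times a stationary process. The weights in (3) cancel the mean of this process, and its network fluctuations telescope.

For $X=(X_1,\dots,X_n)\in(\mathbb R^d)^n$, write $\bar X=\frac1n\sum_iX_i$ and $\|X\|_p=(\frac1n\sum_i\mathbb E\|X_i\|^p)^{1/p}$. A vector in $\mathbb R^d$ is identified with $n$ copies of itself. We write $X=O(a)$ for $\|X\|_2\lesssim a$. By Jensen's inequality, $W$ is nonexpansive in $\|\cdot\|_p$.

Steps are indexed by $k=mt+j$. Let $W_k=W$ if $C$ divides $k+1$, and $W_k=I$ otherwise. Then $W_{k-1}\cdots W_l=W^{N(k,l)}$, where $N(k,l)=\lfloor k/C\rfloor-\lfloor l/C\rfloor$.

Put $\gamma_t=m\alpha_t\le1/L$. Recall that a gradient step of size $\gamma\le1/L$ on an $L$-smooth, $\mu$-strongly convex function is $(1-\gamma\mu)$-Lipschitz.

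### 3.1. Two standard tools

**Lemma 3.1.** *Let $\pi$ be a uniform permutation of $[m]$.*

*(a) If the vectors $\psi_{j,l}$ satisfy $\sum_l\psi_{j,l}=0$ for every $j$, then*

$$\mathbb E\Big\|\sum_j\psi_{j,\pi_j}\Big\|^2=\frac1{m-1}\sum_{j,l}\Big\|\psi_{j,l}-\frac1m\sum_{j'}\psi_{j',l}\Big\|^2\le\frac1{m-1}\sum_{j,l}\|\psi_{j,l}\|^2.$$

*(b) If $\sum_l\psi_l=0$, $\|\psi_l\|\le2G$, and the scalars $c_j$ have mean $\bar c$, then $\sum_jc_j\psi_{\pi_j}$ is a sum of martingale differences whose squared norms total at most $32G^2\sum_j(c_j-\bar c)^2$.*

*Proof.* For (a), expand the square and use $\mathbb E\langle\psi_{j,\pi_j},\psi_{j',\pi_{j'}}\rangle=-\frac1{m(m-1)}\sum_l\langle\psi_{j,l},\psi_{j',l}\rangle$ for $j\ne j'$.

For (b), reveal $\pi$ in order, and let $c_j^+$ be the mean of $c_{j+1},\dots,c_m$. The $j$th Doob increment is $(c_j-c_j^+)(\psi_{\pi_j}-\mathbb E[\psi_{\pi_j}\mid\pi_1,\dots,\pi_{j-1}])$ for $j<m$, and the last is zero. Its norm is at most $4G|c_j-c_j^+|$. Conclude with Helmert's identity $\sum_{j<m}\frac{m-j}{m-j+1}(c_j-c_j^+)^2=\sum_j(c_j-\bar c)^2$. ∎

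**Lemma 3.2.** *Let $g\ge0$ with $s^{\theta/2}g(s)$ nondecreasing. If $\delta_0\le g(K)$ and $\delta_{t+1}\le e^{-\theta/s_t}\delta_t+g(s_t)/s_t$, then $\delta_t\lesssim g(s_t)$.*

*Proof.* Unrolling gives $\delta_t\lesssim(K/s_t)^\theta g(K)+\sum_{q<t}(s_q/s_t)^\theta g(s_q)/s_q$. The first term is at most $g(s_t)$, and each summand is at most $g(s_t)/s_t$. ∎

### 3.2. A stationary reference process

We run the recursion with all gradients frozen at $x^*$. This is a network version of the comparison points of [1].

Draw additional independent permutations for the epochs $t<0$, and put $\xi_{i,mt+j}=\nabla f_{i,\pi^i_{t,j}}(x^*)-b_i$. Define

$$v_k=-C\sum_{q\ge1}W^qb-(k\bmod C)\,b,\qquad y_k=-\sum_{l<k}W^{N(k,l)}\xi_l,\qquad Y_k=v_k+y_k.$$

The second series is summed epoch by epoch. Both converge geometrically, because $\bar b=0$ and the $\xi_l$ sum to zero over each epoch. Direct substitution gives

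$$y_{k+1}=W_k(y_k-\xi_k),\qquad Y_{k+1}=W_k(Y_k-b-\xi_k).\tag{7}$$

Also $\mathbb Ey_k=0$ and $\bar v_k=\bar y_{mt}=0$. The joint law of $Y$ and the permutations is invariant under a shift by one epoch. Set

$$M_2^2=\sigma^2m/n+\tau\sigma^2+\tau^2\zeta^2,\qquad M_4^2=G^2(m/n+\tau+\tau^2).$$

**Lemma 3.3.** *For $p\in\{2,4\}$ we have $\|Y_k\|_p\lesssim M_p$. Moreover,*

$$\|v_k\|_2\le\tau\zeta,\qquad\|y_{mt}\|_2^2\le2\tau\sigma^2,\qquad\|y_k\|_2^2\le2\sigma^2\Big(m+\frac C{1+\lambda_n}\Big).\tag{8}$$

*Proof.* We have $\|W^qb\|_2\le\lambda^q\zeta$. Each block of $W^qb$ has norm at most $G$, so $\|W^qb\|_4\le\lambda^{q/2}G$. Summing gives $\|v_k\|_2\le\tau\zeta$ and $\|v_k\|_4\le2\tau G$.

Fix $k$. Let $P_l(x)$ be the polynomial $x^{N(k,l)}\mathbb 1\{l<k\}$ minus its average over the epoch containing $l$, and let $\varphi=\sum_lP_l^2$. By symmetry of $W$,

$$\sum_{i',l}P_l(W)_{ii'}^2=\varphi(W)_{ii}.$$

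Independence of the permutations and Lemma 3.1(a) give $\|y_k\|_2^2\le2\sigma^2\max_i\varphi(W)_{ii}$. For martingale differences $d_q$ in a Hilbert space, Burkholder's inequality [16] states that $\mathbb E\|\sum d_q\|^4\le81\,\mathbb E(\sum\|d_q\|^2)^2$. With Lemma 3.1(b), it gives $\mathbb E\|y_{i,k}\|^4\lesssim G^4\varphi(W)_{ii}^2$.

Each exponent $N(k,l)$ occurs at most $C$ times, so $\varphi(x)\le C/(1-|x|)$ for $|x|<1$. For $x\in[0,1]$, the numbers $x^{N(k,l)}$, $l<k$, lie in $[0,1]$ and are monotone in $l$. Their ranges over completed epochs therefore total at most one. The current epoch also has range at most one. An epoch contributes at most $m/4$ times its squared range, so $\varphi(x)\le m$ on $[0,1]$. Finally, $\varphi(1)=0$ when $m$ divides $k$. The spectral theorem now gives

$$\varphi(W)_{ii}\le\min\{\varphi(1)/n+\tau,\ m+C/(1+\lambda_n)\},$$

and all claims follow. ∎

Let $\hat y_t=\frac1r\sum_{q<r}y_{mt+qC}$. Summing (7) over the rounds of an epoch gives $r(I-W)\hat y_t=y_{mt}-y_{m(t+1)}$, since the noise sums to zero. With $\dagger$ denoting the pseudoinverse,

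$$\hat y_t=\beta_t+c_t-c_{t+1},\qquad c_t=\tfrac1r(I-W)^\dagger y_{mt}=O(\Gamma M_2).\tag{9}$$

Here $\beta_t$ is the average of $\hat y_t$ over agents. Since $\bar y_{mt+j}=-\sum_{l<j}\bar\xi_{mt+l}$, the $\beta_t$ are independent and centered, and Lemma 3.1(a) gives

$$\mathbb E\|\beta_t\|^2\le2\sigma^2m/n.\tag{10}$$

### 3.3. Comparison with the iterates

Let $e_t^j=(x_{i,t}^j-x^*)_i$ and $\bar e_t=\bar e_t^0$. Define

$$a_p(s)=\frac{M_p}{ms}+R\Big(\frac Ks\Big)^{\theta/4},\qquad a=a_2.$$

Thus $a(S)^2\asymp\mathcal E$ and $a_4(S)^2\asymp\mathcal E_G$.

**Lemma 3.4.** *For $0\le j\le m$ and $p\in\{2,4\}$, we have $\|e_t^j\|_p\lesssim a_p(s_t)$ and*

$$e_t^j=\bar e_t+\alpha_tY_{mt+j}+O\big(\Gamma a(s_t)/s_t\big).\tag{11}$$

*Proof.* Put $d_t^j=e_t^j-\alpha_tY_{mt+j}$. For $k=mt+j$, let $h_k(X)_i=\nabla f_{i,\pi^i_{t,j}}(x^*+X_i)-\nabla f_{i,\pi^i_{t,j}}(x^*)$. By (7),

$$d_t^{j+1}=W_k\big(d_t^j-\alpha_th_k(e_t^j)\big),\qquad d_{t+1}^0=d_t^m+\frac{\alpha_t}{s_t+1}Y_{m(t+1)}.\tag{12}$$

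Add and subtract $\alpha_th_k(\alpha_tY_k)$ in the first identity. Contraction of the gradient step gives

$$\|d_t^{j+1}\|_p\le(1-\alpha_t\mu)\|d_t^j\|_p+\alpha_t^2L\|Y_k\|_p.$$

Over a full epoch, including the change of step-size, the contraction factor is at most $e^{-\theta/s_t}$ and the added terms total $\lesssim M_p/(ms_t^2)$. Since $\|d_0^0\|_p\lesssim a_p(K)$, Lemma 3.2 gives $\|d_t^0\|_p\lesssim a_p(s_t)$. The same bound follows for $d_t^j$ and $e_t^j$.

Let $g(s)=a(s)/s$ and $\delta_t=\|d_t^0-\bar e_t\|_2$, and note that $\bar d_t^0=\bar e_t$. By (12) and the bound just proved,

$$d_t^j=W^{N(j,0)}d_t^0+O(g(s_t)),\qquad\delta_{t+1}\le e^{-1/\Gamma}\delta_t+O(g(s_t)),$$

where we used $\lambda^r\le e^{-m/\tau}\le e^{-1/\Gamma}$. It remains to show that $\delta_t\lesssim\Gamma g(s_t)$.

Let $t_0$ be the first epoch with $s_{t_0}\ge\Gamma$. For $t\le t_0$ we have $s_t\le2\Gamma$, so the claim follows from $\delta_t\lesssim a(s_t)$. For $t-q\ge t_0$ we have $g(s_{t-q})\le(1+q/\Gamma)^{\theta/2}g(s_t)$. The sequence $e^{-q/\Gamma}(1+q/\Gamma)^{\theta/2}$, $q\ge0$, has supremum $\lesssim1$ and sum $\lesssim\Gamma$. Unrolling from $t_0$ proves the claim. ∎

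### 3.4. Fluctuations of the averaged gradient

Define

$$\Phi_t(x)=\frac1{mn}\sum_{i}\sum_{j=0}^{m-1}D_{i,\pi^i_{t,j}}(x+Y_{i,mt+j}),\qquad\Phi(x)=\mathbb E\Phi_t(x).$$

Both maps are gradients of $L$-smooth, $\mu$-strongly convex functions, and $\Phi$ does not depend on $t$. Hence there is a unique $u\in\mathbb R^d$ with

$$\Phi(u)=\frac\mu\theta u,\qquad\text{and it satisfies}\qquad\|u\|\lesssim\|\Phi(0)\|\lesssim M_2.\tag{13}$$

Put $\Xi_t=\Phi_t(u)-\Phi(u)$. The next lemma is the source of network independence.

**Lemma 3.5.** *For every finite interval $\mathcal I$ of epochs,*

$$\Big\|\sum_{t\in\mathcal I}\Xi_t\Big\|_2\lesssim\nu\sqrt{m|\mathcal I|/n}+\Gamma M_2.\tag{14}$$

*For a linear model, also $\|u\|\lesssim\sigma+\tau\zeta$.*

*Proof for linear models.* Write $D_{i,j}=H_i+\Delta_{i,j}$ with $\sum_j\Delta_{i,j}=0$. All these matrices have norm at most $L$. Unrolling (7) within epoch $t$ gives

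$$\Phi_t(x)=\frac1{mn}\sum_{i,j}H_i(x+v_{i,j})+\frac1n\sum_iH_i(\hat y_{i,t}-U_{i,t})+A_t-\frac1n\sum_{i,i'}B_t^{ii'},\tag{15}$$

where

$$U_t=\frac1m\sum_j\big(C-1-(j\bmod C)\big)\xi_{mt+j},$$

$$A_t=\frac1{mn}\sum_{i,j}\Delta_{i,\pi^i_{t,j}}\big(W^{N(j,0)}y_{mt}-(j\bmod C)b\big)_i,$$

$$B_t^{ii'}=\frac1m\sum_{0\le l<j<m}(W^{N(j,l)})_{ii'}\,\Delta_{i,\pi^i_{t,j}}\,\xi_{i',mt+l}.$$

The first term of (15) is deterministic. By (9) and (10), the terms $\hat y_t$ contribute $O(\sigma\sqrt{m|\mathcal I|/n}+\Gamma M_2)$ to the sum over $\mathcal I$. The $U_{i,t}$ are independent and centered, with second moments at most $2m\sigma_i^2$. They contribute $O(\sigma\sqrt{m|\mathcal I|/n})$.

Given the earlier epochs, $A_t$ is a sum of $n$ independent centered terms. So the $A_t$ are martingale differences. Lemma 3.1(a) and (8) give

$$\mathbb E\|A_t\|^2\lesssim\frac{\|y_{mt}\|_2^2+(C-1)^2\zeta^2}{mn}\lesssim\frac{m\nu^2}n.$$

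The last term of (15) is independent across epochs. For $i\ne i'$, averaging $B_t^{ii'}$ over either of its two permutations gives zero. Thus the variables $B_t^{ii}-\mathbb EB_t^{ii}$ and $B_t^{ii'}+B_t^{i'i}$, $i<i'$, are pairwise orthogonal. By Jensen's inequality in $j$ and Lemma 3.1(a),

$$\sum_i\mathbb E\|B_t^{ii'}\|^2\le\frac{2L^2\sigma_{i'}^2}m\sum_{l<j}\sum_i(W^{N(j,l)})_{ii'}^2\le L^2m\sigma_{i'}^2.$$

The last term of (15) therefore has variance at most $2L^2m\sigma^2/n$. This proves (14).

For $l\ne j$ we have $\|\mathbb E\Delta_{i,\pi^i_{t,j}}\xi_{i,mt+l}\|\le L\sigma_i/(m-1)$, so $\|\mathbb EB_t^{ii}\|\le L\sigma_i$. Taking expectations in (15) gives $\|\Phi(0)\|\lesssim\tau\zeta+\sigma$, which bounds $u$ by (13).

*Proof for general models.* The random transposition walk on permutations of $[m]$, with its two positions drawn independently, has spectral gap $2/m$ [17]. Equivalently,

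$$\operatorname{Var}F(\pi)\le\frac1{2m}\sum_{j<j'}\mathbb E\|F(\pi)-F(\pi\circ(j\,j'))\|^2.$$

Take $F=\sum_{t\in\mathcal I}\Phi_t(u)$. By the Efron–Stein inequality, its variance is at most the sum of these bounds over all agents $i$ and epochs $t'\in\mathbb Z$.

Swap positions $j<j'$ for agent $i$ in epoch $t'$. The sum over agents of the norms of the changes in $y_{mt'+k}$ is $\kappa_k\|\xi_{i,mt'+j}-\xi_{i,mt'+j'}\|$, where

$$\kappa_k=\Big|\big(\mathbb 1\{k>j\}W^{N(k,j)}-\mathbb 1\{k>j'\}W^{N(k,j')}\big)\mathbf 1_i\Big|_1.$$

We have $\kappa_k=0$ for $k\le0$ and $\kappa_k\le2$ always. For $k\ge2m$, both exponents are at least $r$, and we bound $\kappa_k$ by the consecutive differences in (5). Each difference is used for at most $m$ values of $k$. Hence $\sum_k\kappa_k\le4m\Lambda$.

Put $J_{t'}=\sum_{t\in\mathcal I}\sum_{l=0}^{m-1}\kappa_{m(t-t')+l}$. Then $J_{t'}\le4m\Lambda$ and $\sum_{t'}J_{t'}\le4m\Lambda|\mathcal I|$, so $\sum_{t'}J_{t'}^2\le16m^2\Lambda^2|\mathcal I|$.

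First exchange the two maps $D$ with $Y$ held fixed, and then change $Y$. This changes $F$ by at most

$$\frac L{mn}\Big(2\|Y_{i,mt'+j}-Y_{i,mt'+j'}\|\,\mathbb 1\{t'\in\mathcal I\}+J_{t'}\|\xi_{i,mt'+j}-\xi_{i,mt'+j'}\|\Big).$$

Square, take expectations and sum. Since $\|v_{i,j}-v_{i,j'}\|\le(C-1)\|b_i\|$, the bounds (8) give

$$\operatorname{Var}F\lesssim\frac{|\mathcal I|}{mn}\Big(\max_k\|y_k\|_2^2+(C-1)^2\zeta^2+m^2\Lambda^2\sigma^2\Big)\lesssim\frac{|\mathcal I|m\nu^2}n.\qquad∎$$

**Lemma 3.6.** *For $t\le T$, we have $\bar e_t=\alpha_tu+O(g(s_t))$, where*

$$g(s)=\frac{\nu}{\sqrt{mns^3}}+\Big(\varepsilon+\frac\Gamma s\Big)a(s)+\rho\,a_4(s)^2.$$

*Proof.* Average the updates over agents and sum over an epoch. The gradients at $x^*$ cancel. Apply (4), whose remainder is $O(\varepsilon a(s_t)+\rho a_4(s_t)^2)$ by Lemma 3.4. Then substitute (11) and use homogeneity of $D_{i,j}$. This gives

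$$\bar e_{t+1}=\bar e_t-\gamma_t\alpha_t\Phi_t(\bar e_t/\alpha_t)+O(g(s_t)/s_t).$$

Let $o_t=\bar e_t-\alpha_tu$ and $\Psi_t(x)=\alpha_t[\Phi_t(u+x/\alpha_t)-\Phi_t(u)]$. For every realization, $\Psi_t$ is the gradient of an $L$-smooth, $\mu$-strongly convex function, and $\Psi_t(0)=0$. By (13),

$$(\alpha_t-\alpha_{t+1})u-\gamma_t\alpha_t\Phi(u)=-\frac{\alpha_tu}{s_t(s_t+1)}=O(g(s_t)/s_t).$$

Therefore

$$o_{t+1}=o_t-\gamma_t\Psi_t(o_t)-\gamma_t\alpha_t\Xi_t+O(g(s_t)/s_t).\tag{16}$$

Let $p_t=\sum_{q=t}^{T-1}\gamma_q\alpha_q\Xi_q$. Here $\gamma_q\alpha_q=\theta^2/(m\mu^2s_q^2)$. Writing $s_q^{-2}=\sum_{q'\ge q}(s_{q'}^{-2}-s_{q'+1}^{-2})$ and applying (14) gives

$$\|p_t\|_2\lesssim\frac1m\sum_{q\ge t}s_q^{-3}\Big(\nu\sqrt{ms_q/n}+\Gamma M_2\Big)\lesssim g(s_t).$$

Subtract $p_{t+1}=p_t-\gamma_t\alpha_t\Xi_t$ from (16). Since $\gamma_t\Psi_t(p_t)=O(g(s_t)/s_t)$,

$$o_{t+1}-p_{t+1}=o_t-p_t-\gamma_t\big(\Psi_t(o_t)-\Psi_t(p_t)\big)+O(g(s_t)/s_t).$$

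The gradient step contracts by $1-\theta/s_t$ for every realization, so the dependence of $p_t$ on future epochs is harmless. Also $\|o_0-p_0\|_2\lesssim g(K)$, because $\Gamma\ge K$. Lemma 3.2 applied to $\|o_t-p_t\|_2$ completes the proof. ∎

### 3.5. Proofs of the upper bounds

*Proof of Theorem 1.* Write (3) as $z=\sum_t\omega_t\hat x_t$ with $\omega_t=\pm s_t/\ell^2$. Since $T\ge K>12$, we have $\ell\ge S/8$, and $s_t\ge S/3$ on both blocks. The weights satisfy

$$\sum_t\omega_t=1,\qquad\sum_t\omega_t\alpha_t=0,\qquad\sum_t|\omega_t|\le16.$$

Lemma 3.4 immediately gives $\|z-x^*\|_2^2\lesssim\mathcal E$.

By (11) and (9), $\hat x_t-x^*=o_t+\alpha_t(u+v_0+\beta_t+c_t-c_{t+1})+O(\Gamma a(S)/S)$. The weights cancel $u+v_0$. Because $\omega_t\alpha_t=\pm\theta/(m\mu\ell^2)$ is constant on each block, the $c_t$ telescope and contribute $O(\Gamma M_2/(mS^2))$. Thus

$$z-x^*=\sum_t\omega_to_t+\frac\theta{m\mu\ell^2}\sum_t\pm\beta_t+O(\Gamma a(S)/S).\tag{17}$$

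The first two terms are the same at every agent, which proves the consensus bound. The first is $O(g(S))$ by Lemma 3.6. The second is $O(\sigma/\sqrt{mnS^3})$ by (10). Since $g(S)^2\asymp\mathcal R$, this proves (6). ∎

*Proof of Theorem 2.* Lemma 3.4 gives $\mathrm{Err}_T\lesssim\mathcal E$. Together with Lemma 3.6, it gives $e_T^0=\alpha_T(u+v_0+y_{mT})+O(g(S))$. The three summands are orthogonal, since $\bar v_0=\bar y_{mT}=0$ and $\mathbb Ey_{mT}=0$. By stationarity, the claim holds with

$$Q^2=\|u\|^2+\|v_0\|_2^2+\|y_0\|_2^2.\tag{18}$$

The lower bound on $Q^2$ is $\|v_0\|_2^2$. The upper bound follows from (8) and Lemma 3.5. ∎

*Proof of Corollary 1.* The maps $x\mapsto[\nabla f_{i,j}(x^*+hx)-\nabla f_{i,j}(x^*)]/h$ are gradients of $L$-smooth, $\mu$-strongly convex functions. As $h\downarrow0$ they converge pointwise, and hence locally uniformly. Their limits $D_{i,j}$ are therefore such gradients and are positively homogeneous. They form an $(\varepsilon,\rho_\varepsilon)$-model for every $\varepsilon>0$, with $\rho_\varepsilon<\infty$. The constant $Q$ depends on the maps but not on $\varepsilon$. Apply Theorems 1 and 2, let $T\to\infty$, and then let $\varepsilon\to0$.

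By Rademacher's theorem, the set where some $\nabla f_{i,j}$ is not differentiable is null. The tilted minimizer lies in this set only if $c$ lies in its image under the Lipschitz map $\nabla f$. That image is also null. ∎

*Proof of Lemma 2.1.* We use complex interpolation, in the spirit of Stein's proof that symmetric Markov semigroups are analytic [18]. For a sign vector $\chi\in\{\pm1\}^n$, let

$$\phi(z)=\chi^\top(I-z(I-W))^{q+1}\mathbf 1_i.$$

For $z\in[0,2]$, laziness makes $I-z(I-W)$ doubly stochastic, so $|\phi(z)|\le1$. The eigenvalues of $I-W$ lie in $[0,1]$. For complex $z$ with $|z-1|\le1$, the matrix $I-z(I-W)$ therefore has spectral norm at most one, and $|\phi(z)|\le\sqrt n$.

The function $\tanh$ maps the strip $|\operatorname{Im}w|\le\pi/4$ into the closed unit disc, and the real line into $[-1,1]$. The three-lines theorem gives $|\phi(1+\tanh w)|\le n^{2|\operatorname{Im}w|/\pi}$. Cauchy's estimate on the circle $|w|=\pi/(4\log(en))$ yields $|\phi'(1)|\le3\log(en)$. Maximizing over $\chi$,

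$$|(W^q-W^{q+1})\mathbf 1_i|_1\le\frac{3\log(en)}{q+1}.$$

Sum this over $r\le q<q_*$. For $q\ge q_*$, the function $x^q(1-x)$ is nondecreasing on $[0,\lambda]$, so the left side is at most $\sqrt n\,\lambda^q(1-\lambda)$. These remaining terms total at most $\sqrt n\,\lambda^{q_*}\le1$. ∎

### 3.6. Proof of Theorem 3

Here $x_{i,k}$ denotes the iterate after $k$ steps, and $t$ is the epoch containing step $k$.

*Part (a).* Give every agent the losses $\frac\mu2x_{(1)}^2+\mu x_{(2)}^2+\psi_j(x_{(1)}+x_{(2)})$, where $\sum_j\psi_j=0$ and $\frac1m\sum_j\psi_j^2=\sigma^2/2$. Then $x^*=0$. Start all agents at $(R,R)/\sqrt2$.

Let $z=\sum_{i,k}\omega_{i,k}x_{i,k}$ and $\omega_k=\sum_i\omega_{i,k}$. The averages $\bar x_k$ are affine in the $\bar\xi_l$. The deviations $x_{i,k}-\bar x_k$ are linear in the $\xi_{i',l}-\bar\xi_l$. The latter are centered and uncorrelated with every $\bar\xi_{l'}$, because the agents' noise sequences are i.i.d. Hence $\mathbb E\|z\|^2\ge\mathbb E\|\sum_k\omega_k\bar x_k\|^2$.

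Set $p_{mT}=p'_{mT}=\omega_{mT}$ and

$$p_k=\omega_k+(1-\mu\alpha_t)p_{k+1},\qquad p'_k=\omega_k+(1-2\mu\alpha_t)p'_{k+1}.$$

The first coordinate of $\sum_k\omega_k\bar x_k$ is $p_0R/\sqrt2-\sum_k\alpha_tp_{k+1}\bar\xi_{k,(1)}$. The second has the same form with $p'$.

For a sequence $P$, let $\langle P\rangle_t$ be the mean of $P_{mt+1},\dots,P_{mt+m}$. Let $\operatorname{osc}_tP$ be the Euclidean norm of their deviations from this mean. Put $h_t=(\operatorname{osc}_tp+\operatorname{osc}_tp')/\sqrt m$. By Lemma 3.1(a),

$$\mathbb E\|z\|^2\gtrsim R^2(|p_0|+|p_0'|)^2+\frac{\sigma^2}{mn}\sum_t\frac{h_t^2}{s_t^2}.\tag{19}$$

Let $P=p-p'$ and $V=2p'-p$. Then $p=V+2P$ and $P_k-P_{k+1}=\mu\alpha_tV_{k+1}$. Since $m\mu\alpha_t=\theta/s_t\le1$, the Cauchy–Schwarz inequality gives, for $1\le j\le m$,

$$\big|P_{mt+j}-P_{mt}+j\mu\alpha_t\langle V\rangle_t\big|\le\operatorname{osc}_tV/\sqrt m\le2h_t.$$

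The centered sequence $1,\dots,m$ has Euclidean norm at least $m^{3/2}/4$. Taking oscillations therefore gives $\mu\alpha_t|\langle V\rangle_t|m^{3/2}/4\le3\sqrt m\,h_t$. It follows that

$$\frac\theta{s_t}|\langle V\rangle_t|\le12h_t,\qquad|\langle P\rangle_t|\le|P_0|+14\sum_{q\le t}h_q.$$

Summing the recursion for $p$, and using $1+\sum_{t=q}^{T-1}1/s_t\le S/s_q$, we obtain

$$1=\sum_k\omega_k=p_0+\sum_t\frac\theta{s_t}\langle V+2P\rangle_t\lesssim S(|p_0|+|p_0'|)+S\sum_t\frac{h_t}{s_t}.$$

So either $|p_0|+|p'_0|\gtrsim1/S$ or, by Cauchy–Schwarz, $\sum_th_t^2/s_t^2\gtrsim1/S^3$. In both cases (19) gives the claim.

*Part (b).* Since $\lambda<1$, we have $\sum_ib_i=0$. In the first problem let $f_{i,j}(x)=\mu x^2+b_ix$, so that $x^*=0$, and start at $x_{i,0}=-b_i/(2\mu)$. Then $x_{i,k}=-h_kb_i$, where $h_{k+1}=\lambda((1-2\mu\alpha_t)h_k+\alpha_t)$. The fixed point of this recursion for step-size $\alpha_T$ is

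$$h=\frac{\lambda\alpha_T}{1-\lambda+2\lambda\mu\alpha_T}\in\Big[\frac{\lambda\alpha_T}{2(1-\lambda)},\frac1{2\mu}\Big].$$

We have $h_0\ge h$. If $h_k\ge h$ and $t<T$, then $h_{k+1}\ge\lambda(h+\alpha_T(1-2\mu h))=h$. Thus $|x_{i,k}|\ge h|b_i|$ throughout the run.

In the second problem, subtract $\varepsilon\max\{h|b_i|-|x|,0\}$ from each $f'_{i,j}(x)$. The slopes remain in $[\mu,3\mu]$, and $D_{i,j}(x)=2\mu x$ is an $(\varepsilon,0)$-model. All iterates and evaluated gradients are unchanged.

The new minimizer $x'$ lies in $[0,h\max_i|b_i|]$, which gives the bounds on $G$ and $R$. It satisfies $2\mu x'\ge\varepsilon(h|b|_1/n-x')$, so $x'\ge\varepsilon h|b|_1/(3\mu n)$. An estimate has the same distribution in both problems. Its mean squared error is therefore at least $x'^2/4$ in one of them. ∎

## 4. CONCLUSION

For strongly convex losses with Lipschitz Hessians near the minimizer, a local signed average removes the entire $1/T^2$ error of D-RR. On lazy networks, the remaining leading term is $\mathcal O(1/(mnT^3))$, independent of the topology, even with one communication round per epoch. Piecewise quadratic losses cost at most logarithmic factors. We have not optimized the dependence on $L/\mu$ or the $T^{-4}$ terms, and we do not know whether the logarithms in Lemma 2.1 are needed in the error bound. Our results do not address the nonconvex case of [9].
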